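\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}

\title{On the Approximability of Graph Rewiring: A Sharp Exponent $3/2$ for the Spectral Gap and an $O(\sqrt{\log n})$ Ratio for Conductance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph rewiring edits a few edges so that messages in a graph neural network (GNN) travel more easily. We ask how close a polynomial-time algorithm can come to the best rewiring of a connected graph, given a set of editable pairs and a budget that may not be exceeded. For spectral objectives we find a sharp threshold. Our algorithm attains algebraic connectivity $\Omega(\min\{\OPT,\OPT^{3/2}\})$, and every guarantee of larger order as $\OPT\to0$ is NP-hard. The classical guarantee of Kolla, Makarychev, Saberi and Teng is $\Omega(\OPT^2/\Delta)$ at maximum degree $\Delta$, with eight times the budget. The same exponent is optimal for the normalized spectral gap under additions and deletions. Conductance is easier to optimize: it admits an $O(\sqrt{\log n})$-approximation, only a constant factor worse than the ratio for evaluating it. For these two normalized objectives, a restricted set of editable pairs requires a budget of at most a quarter of the edges, and either edge weights in $[0,1]$ or a further logarithmic loss. Neither condition is needed when all pairs are editable.
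\end{abstract}

\section{Introduction}

A message-passing GNN moves information only along edges, so the input graph limits what the network can learn. Two such limits have received particular attention.

\textbf{Oversmoothing} is the collapse of node features under repeated averaging. Its speed depends on the spectrum of the graph \cite{oono}.

\textbf{Oversquashing} is the loss of long-range information at narrow cuts \cite{alon,topping}. Conductance measures the worst such cut.

Haghir Chehreghani \cite{source} associates two optimization problems with these phenomena: edit at most $K$ edges so as to maximize the spectral gap, or so as to maximize the conductance. That paper leaves their approximability open and regards algorithms with guarantees as unlikely. We adopt both objectives. A larger gap also makes features smooth faster, so how much gap a GNN should have is a modelling question, and our results do not depend on it.

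Applications usually forbid some edits, for example those joining distant nodes. We therefore let the input specify the editable pairs, as in the network design problem of Ghosh and Boyd \cite{gb}. How much of the optimum can an efficient algorithm secure without exceeding the budget?

\subsection{Contributions}

The input graph is connected and unweighted, with $n$ vertices and $m$ edges.

\begin{enumerate}
\item \textbf{A Sharp Spectral Threshold:} For every set of editable pairs and every $K$, we add at most $K$ unweighted edges and obtain algebraic connectivity $\Omega(\min\{\OPT,\OPT^{3/2}\})$. For $K\le m/4$, we obtain normalized gap $\Omega(\OPT^{3/2})$ with at most $K$ weighted edits (Theorem~\ref{thm:gap}).

\item \textbf{Matching Hardness:} For both spectral objectives, a guarantee of $\omega(\OPT^{3/2})$ is NP-hard, even at bounded degree. So is an approximation ratio of $n^{1/2-\varepsilon}$ (Theorem~\ref{thm:hard}).

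\item \textbf{Conductance:} An $\alpha$-approximation for the conductance of a fixed graph yields an $O(\alpha)$-approximation for rewiring with $K\le m/4$ weighted edits (Theorem~\ref{thm:cond}). One may take $\alpha=O(\sqrt{\log n})$.

\item \textbf{Unweighted Outputs:} The weights can always be removed at a loss of $O(\log n)$ (Theorem~\ref{thm:unweight}). In the model of \cite{source}, where every pair is editable, both guarantees hold for all $K$ with unweighted additions alone (Theorem~\ref{thm:free}).
\end{enumerate}

The main new ingredient is Lemma~\ref{lem:resistance}. If a connected graph has at most $k$ Laplacian eigenvalues below $\theta$, then any fixed fraction of $k$ vertices suffices to bring every vertex within effective resistance $O(\theta^{-1/2})$ of the chosen set. The square root produces the exponent $3/2$. The freedom to choose a small fraction keeps us within the budget.

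\subsection{Related Work}

\textbf{Rewiring for GNNs.}
Practical methods select edges by curvature \cite{topping} or by first-order changes in the gap \cite{fosr}, and some rely on deletions \cite{prune}. The reductions in \cite{source} set $K=0$, so they concern evaluating the objective. For the spectral gap that task takes polynomial time. We use no result of that paper.

\textbf{Algebraic connectivity augmentation.}
Ghosh and Boyd \cite{gb} gave a semidefinite relaxation, and Mosk-Aoyama \cite{mosk} proved NP-hardness. The closest work is by Kolla, Makarychev, Saberi and Teng \cite{kmst}. They combine the relaxation with an eigenvalue bound and obtain $\Omega(\OPT^2/\Delta)$ using $8K$ weighted edges. They do not need a connected input. We use the same two upper bounds on the optimum, and their sparsification theorem. Manghiuc, Peng and Sun \cite{mps} accelerated that algorithm, and Lau and Zhou \cite{lz} treated edge costs. Yalamanchili \cite{yal} recently gave constant-factor guarantees for an augmentation problem of this kind. By Theorem~\ref{thm:hard}, no such guarantee can hold with both an exact budget and arbitrary editable pairs, unless $\mathsf P=\mathsf{NP}$.

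\textbf{Techniques.}
Cutting a spanning tree into pieces and sparsifying the quotient comes from the preconditioners of Spielman and Teng \cite{st}. Slicing a function into test functions with disjoint supports is the idea behind the improved Cheeger inequality of Kwok et al.\ \cite{kwok}. We choose vertex sets by the maximal-volume principle \cite{gt}.

\section{Preliminaries}

\subsection{Graph Notation}

Let $G=(V,E)$ be simple and connected, with $n\ge2$. Fix a spanning tree $T$ of $G$. A \emph{weighted graph} is a vector $y\in[0,1]^{\binom V2}$, and an ordinary graph is identified with its indicator vector. We write $|y|$ for the total weight, $d_y$ for the degree vector and $L_y$ for the combinatorial Laplacian. For $S\subseteq V$, let $d_y(S)$ be its volume and $\delta_y(S)$ the weight of its cut. The notation $A\lesssim B$ means $A\le CB$ for an absolute constant $C$.

\subsection{Conductance and Spectral Gap}

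For $p\in\{1,2\}$, a function $f:V\to\mathbb R$ and vertex weights $\nu$, put
\[
\cE_p(y,f)=\sum_{uv}y_{uv}|f(u)-f(v)|^p,\qquad N_p(\nu,f)=\sum_v\nu(v)|f(v)|^p .
\]
If $y$ is connected, define
\[
\gamma_p(y)=\min_{f\text{ nonconstant}}\frac{\cE_p(y,f)}{\min_{c\in\mathbb R}N_p(d_y,f-c)},
\]
and otherwise set $\gamma_p(y)=0$. Then $\gamma_1$ is the conductance, and its minimum is attained at an indicator function. Also, $\gamma_2$ is the gap of the normalized Laplacian. We have $\gamma_p\le2$, and $\gamma_p(G)\ge n^{-4}$ by Cheeger's inequality. The \emph{algebraic connectivity} is $\sigma(y)=\lambda_2(L_y)$. If all degrees are at least $1$, then $\sigma(y)\ge\gamma_2(y)$.

Added edges increase volumes, which can lower $\gamma_p$. The following observation controls this effect.

\begin{lemma}[Orientation]\label{lem:orient}
If a graph $F$ has an orientation with out-degree at most $\nu(v)$ at each $v$, then $N_p(d_F,f)\le3N_p(\nu,f)+2\cE_p(F,f)$ for every $f$.
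\end{lemma}

\begin{proof}
Sum $|f(u)|^p+|f(v)|^p\le3|f(u)|^p+2|f(u)-f(v)|^p$ over the arcs $u\to v$.
\end{proof}

\subsection{Known Tools}

Each of the following can be done in polynomial time.

\begin{itemize}
\item[(T1)] Given a weighted graph, find a cut whose conductance is at most $\alpha$ times the minimum. One may take $\alpha=O(\sqrt{\log n})$ \cite{arv}.

\item[(T2)] Given a nonnegatively weighted multigraph $H$ on $r$ vertices, find a reweighted subgraph $H'$ with at most $9(r-1)$ edges and $L_H\preceq L_{H'}\preceq4L_H$ \cite{bss}.

\item[(T3)] Let $X\succ0$ and $Y=\sum_eY_e$, where each $Y_e\succeq0$ has rank one. Suppose $\tr((X+Y)^{-1}Y)\le\tau$ for an integer $\tau\ge1$. Find weights $s_e\ge0$, at most $17\tau$ of them nonzero, such that
\[
c_0(X+Y)\preceq X+\sum_es_eY_e\preceq C_0(X+Y),
\]
where $0<c_0\le1\le C_0$ are absolute constants.

\item[(T4)] Construct an expander of bounded degree on any given number of vertices \cite{hlw}.
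\end{itemize}

Tool (T3) is \cite[Theorem 3.3]{kmst}, applied after normalizing $X+Y=I$. The trace bound gives $\lambda_{2\tau+1}(X)\ge1/2$, and that theorem then selects $16\tau+1$ terms.

\section{Rewiring for Conductance}

\subsection{Problem Formulation}

\begin{definition}[Budgeted Rewiring]
An instance consists of $G$, a set $\cA\subseteq\binom V2$ of editable pairs, and an integer $K\ge0$. A \emph{rewiring} is a graph that differs from $G$ on at most $K$ pairs, all in $\cA$. A \emph{weighted rewiring} is a weighted graph with the same property. We write $\OPT_1$, $\OPT_2$ and $\OPT_\sigma$ for the maxima of $\gamma_1$, $\gamma_2$ and $\sigma$ over unweighted rewirings.
\end{definition}

In a weighted rewiring, each changed pair costs a full unit of budget. The problems of \cite{source} have $\cA=\binom V2$.

\subsection{A Relaxation for Both Objectives}

Call a weighted graph $y$ \emph{$(a,a')$-feasible} if it agrees with $G$ outside $\cA$, equals $1$ on $T$, and satisfies
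\[
\sum_{e\notin E}y_e\le a,\qquad\sum_{e\in E}(1-y_e)\le a'.
\]
Let $y|_E$ denote its restriction to $E$. Call $y$ \emph{$(\theta,k)$-good} if $\gamma_p(y)\ge4\theta$ and, when $p=2$, the matrix $L_{y|_E}$ has at most $k$ eigenvalues below $\theta$.

\begin{lemma}[Relaxation]\label{lem:relax}
Let $a+a'\le m/4$, $k\ge1$ and $\theta\in(0,1]$. There is a polynomial-time procedure that either fails or returns an $(a,a')$-feasible $y$ with the following properties.
\begin{enumerate}
\item If $p=1$, then $\gamma_1(y)\ge\theta/\alpha$.
\item If $p=2$, then $\gamma_2(y)\ge\theta/2$, and $L_{y|_E}$ has at most $4k$ eigenvalues below $\theta/2$.
\end{enumerate}
The procedure does not fail if some $(a,a')$-feasible vector is $(\theta,k)$-good.
\end{lemma}

\begin{proof}
Add to the feasibility conditions the linear constraints
\begin{align}
\cE_p(y,f)&\ge\theta N_p(d_y,f)&&\text{for }f\ge0\text{ with }d_G(\supp f)\le m,\label{eq:c1}\\
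\tr(PL_{y|_E})&\ge\theta(\tr P-k)&&\text{for }0\preceq P\preceq I.\label{eq:c2}
\end{align}
When $p=1$, use only indicator functions in \eqref{eq:c1} and omit \eqref{eq:c2}.

\textbf{Validity:} Let $y$ be feasible and good. Then $\|d_y-d_G\|_1\le m/2$. For $S=\supp f$ this gives $d_y(S)\le3m/2$ and $d_y(V\setminus S)\ge m/2$. So $S$ has at most three quarters of the volume of $y$. It follows that $\min_cN_p(d_y,f-c)\ge N_p(d_y,f)/4$, by Cauchy--Schwarz when $p=2$. This proves \eqref{eq:c1}. For \eqref{eq:c2}, note that
\[
\tr\bigl(P(\theta I-L_{y|_E})\bigr)\le\sum_i\bigl(\theta-\lambda_i(L_{y|_E})\bigr)_+\le\theta k .
\]

\textbf{Separation:} Let $y$ be feasible. For $p=1$, run (T1). If the returned cut has conductance below $\theta$, its side of $G$-volume at most $m$ violates \eqref{eq:c1}. Otherwise accept $y$.

For $p=2$, suppose that $\gamma_2(y)<\theta/2$. Let $f$ attain $\gamma_2(y)$, and let $c$ be a median of $f$ with respect to $d_G$. The energies of $(f-c)_+$ and $(c-f)_+$ sum to at most $\cE_2(y,f)$. Hence one of these functions violates \eqref{eq:c1} by a factor of two. Next, if $L_{y|_E}$ has $r>4k$ eigenvalues below $\theta/2$, the projection onto their eigenspaces violates \eqref{eq:c2} by at least $r\theta/4$. If neither event occurs, accept $y$.

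Because of these margins, we may restrict $f$ and $P$ to rational entries of polynomial bit length. The constraints then define a rational polytope. The ellipsoid method \cite{gls} either queries an accepted point or proves that the polytope is empty.
\end{proof}

\begin{lemma}[Choice of Parameters]\label{lem:guess}
For some integer $0\le a\le K$, there is an $(a,K-a)$-feasible vector that is $(\theta,a+1)$-good for every $\theta\le\OPT_p/32$.
\end{lemma}

\begin{proof}
Let $G^*$ be an optimal rewiring, with $a$ added edges. Then $y=G^*\cup T$ is $(a,K-a)$-feasible. Orient $T$ towards a root, so that its out-degrees are at most $1\le d_{G^*}$. By Lemma~\ref{lem:orient},
\[
N_p(d_y,f-c)\le4N_p(d_{G^*},f-c)+2\cE_p(T,f).
\]
Thus $\gamma_p(y)\ge\OPT_p/8$. For $p=2$ we get $\sigma(y)\ge\theta$. Since $L_y-L_{y|_E}$ has rank at most $a$, interlacing gives the eigenvalue condition.
\end{proof}

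Deletions are rounded in the same way for both objectives.

\begin{lemma}[Rounding Deletions]\label{lem:delete}
Given an $(a,a')$-feasible $y$, we can compute a weighted graph $B'\ge y|_E$, supported on $E$, that differs from $G$ on at most $a'$ pairs, all editable. For every $f$ it satisfies
\[
N_p(d_{B'},f)\le7N_p(d_y,f)+2\cE_p(B',f).
\]
\end{lemma}

\begin{proof}
Orient $E$ arbitrarily. Let $F$ contain all edges of $E$ with $y_e=1$. At each vertex, if the remaining outgoing edges have total weight $w$, add $\lceil w\rceil$ of them to $F$. Then $|F|\ge\sum_{e\in E}y_e\ge m-a'$. The out-degrees of $F$ are at most $d_y+1\le2d_y$. Take $B'=\max(y|_E,F)$ and apply Lemma~\ref{lem:orient}.
\end{proof}

\subsection{Rounding Cuts Along a Spanning Tree}

\begin{lemma}[Cut Rounding]\label{lem:cut}
Let $k\ge1$ and $0\le b\le k$ be integers, and let $x$ be a weighted graph with $|x|\le k$. We can compute a weighted graph $z$, supported on at most $b$ pairs of $\supp x$, such that every $S\subseteq V$ satisfies
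\[
\delta_x(S)\lesssim\frac{k}{b+1}\bigl(\delta_z(S)+\delta_T(S)\bigr),\qquad d_z(S)\le d_x(S)+\delta_T(S).
\]
\end{lemma}

\begin{proof}
If $b=0$, take $z=0$, since $\delta_x\le k\,\delta_T$. Otherwise replace $x$ by $\frac b{18k}x$, so that $|x|\le b/18$.

\textbf{Grouping:} For each pair $e\in\supp x$, place an item of mass $x_e$ at each of its ends. Process $T$ from the leaves to the root. A vertex receives from each child a bundle of mass less than $1$. It accumulates these bundles and its own items, and closes a group whenever the accumulated mass reaches $1$. The remainder goes to its parent as one bundle. At the root, any remainder forms the last group.

Each group has mass less than $2$, and all but one have mass at least $1$. So the number $r$ of groups satisfies $r-1\le2|x|$. Bundles are never divided, and hence the groups are spanned by edge-disjoint subtrees of $T$. Say that $S$ \emph{splits} a group if the group has items both in $S$ and outside $S$. At most $\delta_T(S)$ groups are split.

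\textbf{Sparsifying:} Form a multigraph $H$ on the groups. Each pair $e$ joins the groups of its two items with weight $x_e$, and loops are discarded. Tool (T2) gives new weights $w$ on at most $9(r-1)\le b$ pairs. The new degree of a group is at most four times its mass, and so is less than $8$. Put $z=w/8$.

Let $\bar S$ be the set of groups lying entirely in $S$. A pair that crosses exactly one of the cuts $S$ and $\bar S$ has an item in a split group. Therefore
\[
\delta_x(S)\le\delta_H(\bar S)+2\delta_T(S)\le\delta_{H'}(\bar S)+2\delta_T(S)\le\delta_w(S)+10\,\delta_T(S).
\]
The groups in $\bar S$ contribute at most $4d_x(S)$ to $d_w(S)$, and the split groups contribute at most $8\delta_T(S)$. Undoing the scaling of $x$ gives both claims.
\end{proof}

\subsection{Approximating the Optimal Conductance}

\begin{theorem}\label{thm:cond}
For every $\cA$ and every $K\le m/4$, a weighted rewiring of conductance $\Omega(\OPT_1/\alpha)$ can be computed in polynomial time.
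\end{theorem}

\begin{proof}
\textbf{Algorithm:} Run Lemma~\ref{lem:relax} with $a'=K-a$ and $k=a+1$, for each $a\in\{0,\dots,K\}$ and each power of two $\theta\in[n^{-4}/64,1]$. Keep a successful run with the largest $\theta$, and let $y$ be its output. Lemma~\ref{lem:guess} gives $\theta\ge\OPT_1/64$. Take $B'$ from Lemma~\ref{lem:delete}. Apply Lemma~\ref{lem:cut} to $x=y-y|_E$ with $b=a$, and output $y'=B'+z$. It makes at most $a'+a=K$ edits.

\textbf{Guarantee:} Since $B'\ge y|_E\ge T$, we have $\delta_y\lesssim\delta_{y'}$. For any cut, let $S$ be the side of smaller $y$-volume. The two rounding lemmas give
\[
d_{y'}(S)\lesssim d_y(S)+\delta_{y'}(S)\lesssim\delta_{y'}(S)/\gamma_1(y).
\]
Hence $\gamma_1(y')\gtrsim\gamma_1(y)\ge\theta/\alpha$.
\end{proof}

\section{Rewiring for the Spectral Gap}

Lemma~\ref{lem:cut} and Cheeger's inequality would give a gap of order $\OPT_2^2$. To do better, we use the fact that a graph which a few edges can repair has few small eigenvalues.

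\subsection{Small Eigenvalues and Effective Resistance}

For a weighted graph $B$, let $R(v,Z)$ be the effective resistance between a vertex $v$ and a set $Z$ contracted to one point.

\begin{lemma}[Resistance Cover]\label{lem:resistance}
Let $B\ge T$ be a weighted graph, and suppose that $L_B$ has at most $k$ eigenvalues below $\theta\in(0,1]$. For every integer $j\ge1$ there is a nonempty set $Z$ with $|Z|\le j$ and
\[
\max_vR(v,Z)\le\frac{24}{\sqrt\theta}\Bigl(\frac kj+1\Bigr).
\]
\end{lemma}

\begin{proof}
If $j\ge n$, take $Z=V$. Suppose first that $2\le j<n$.

\textbf{Choosing the set:} For nonempty $Z$, let $D(Z)>0$ be the determinant of $L_B$ with the rows and columns of $Z$ removed. Cramer's rule gives $R(v,Z)=D(Z\cup\{v\})/D(Z)$ for $v\notin Z$. Choose $Z=\{z_1,\dots,z_j\}$ to maximize $D(Z)$. Put $R=\max_vR(v,Z)$ and $R_i=R(z_i,Z\setminus\{z_i\})$. For $v\notin Z$, maximality and monotonicity of resistance give
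\[
R_i\ge R(v,Z\setminus\{z_i\})\ge R(v,Z).
\]
Thus $R_i\ge R$ for every $i$.

Let $h_i$ be harmonic outside $Z$, with value $1$ at $z_i$ and $0$ on the rest of $Z$. These functions are nonnegative and sum to $1$, so the sets $\{h_i>1/2\}$ are disjoint. The function $g_i=R_ih_i$ is the potential of a unit current from $z_i$ to $Z\setminus\{z_i\}$. Consequently
\begin{equation}\label{eq:current}
\sum_{u,v:\ g_i(u)>t\ge g_i(v)}B_{uv}\bigl(g_i(u)-g_i(v)\bigr)=1\qquad(0\le t<R_i).
\end{equation}
In particular, $g_i$ changes by at most $1$ along each edge of $T$.

\textbf{Slicing the potentials:} Put $s=12/\sqrt\theta$. For an interval $I\subseteq[R_i/2,R_i]$ of length $s$, define
\[
f(v)=\operatorname{dist}\bigl(g_i(v),\mathbb R\setminus I\bigr).
\]
Let $I_{uv}$ be the interval between $g_i(u)$ and $g_i(v)$. Then $|f(u)-f(v)|\le|I_{uv}\cap I|$. Integrating \eqref{eq:current} over $I$ gives
\[
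\cE_2(B,f)\le\sum_{uv}B_{uv}\,|I_{uv}|\,|I_{uv}\cap I|=s .
\]
Along the path in $T$ from $z_i$ to another vertex of $Z$, the function $g_i$ goes from $R_i$ to $0$ in steps of size at most $1$. So at least $\lfloor s/2\rfloor\ge s/4$ vertices have their value in the middle half of $I$. At these vertices $f\ge s/4$. Hence $\|f\|_2^2\ge s^3/64$, and the Rayleigh quotient of $f$ is at most $64/s^2$.

\textbf{Counting:} For each $i$, take $\lfloor R/(2s)\rfloor$ such intervals with disjoint interiors. All the resulting functions have pairwise disjoint supports. An edge meets at most two supports, so the Rayleigh quotient on their span is at most $128/s^2<\theta$. The min--max principle gives $j\lfloor R/(2s)\rfloor\le k$. Therefore $R\le2s(k/j+1)$.

For $j=1$, take any $Z=\{z\}$ and any $v\ne z$. Slice the potential of the unit current from $v$ to $z$ in the same way. This gives $\lfloor R(v,Z)/(2s)\rfloor\le k$, as required.
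\end{proof}

\subsection{Spectral Rounding Within the Budget}

\begin{lemma}[Spectral Rounding]\label{lem:spec}
Let $B$, $k$ and $\theta$ be as in Lemma~\ref{lem:resistance}. Let $x$ be a weighted graph with $|x|\le k$, and let $0\le b\le k$ be an integer. We can compute a weighted graph $z$, supported on at most $b$ pairs of $\supp x$, such that $d_z\le1+d_x$ and
\[
L_B+L_z\succeq c\Bigl(\frac{b+1}k\Bigr)^2\sqrt\theta\,(L_B+L_x),
\]
where $c>0$ is an absolute constant.
\end{lemma}

\begin{proof}
If $b<34$, take $z=0$. Lemma~\ref{lem:resistance} with $j=1$ bounds all pairwise resistances by $O(k/\sqrt\theta)$. Hence $L_x\preceq O(k^2/\sqrt\theta)L_B$, which suffices.

Otherwise put
\[
j=\lfloor b/34\rfloor,\qquad\rho=\frac{48k}{j\sqrt\theta},\qquad\eta=\frac j{k(2\rho+3)}.
\]
Then $(b/k)^2\sqrt\theta\lesssim\eta\le1$. By Lemma~\ref{lem:resistance}, some set $Z$ of at most $j$ vertices has $R(v,Z)\le\rho$ for all $v$. The algorithm does not need to find $Z$.

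Consider triples $(f,g,h)$, where $f\in\mathbb R^V$ is taken modulo constants, $g\in\mathbb R^{\supp x}$ and $h\in\mathbb R^V$. Define the quadratic forms
\begin{align*}
X&=\cE_2(B,f)+\|g\|_2^2+\|h\|_2^2,\\
Y_{uv}&=\eta x_{uv}\bigl(f(u)-f(v)+g(uv)+h(u)+h(v)\bigr)^2,
\end{align*}
and let $Y=\sum_{uv}Y_{uv}$. The form $X$ is positive definite. The coordinates $g$ and $h$ will bound the weights and the degrees of the output.

\textbf{Trace bound:} Restrict to the subspace on which $f$ is constant on $Z$. Its codimension is less than $j$. On this subspace, the trace of $Y_{uv}$ relative to $X$ is $\eta x_{uv}(R'_{uv}+3)$, where $R'_{uv}$ is the resistance between $u$ and $v$ after contracting $Z$. The triangle inequality for resistance gives $R'_{uv}\le2\rho$. So the restricted trace of $Y$ is at most $\eta k(2\rho+3)=j$.

Let $\xi_1\ge\xi_2\ge\cdots$ be the eigenvalues of $Y$ relative to $X$ on the whole space. Interlacing gives $\sum_{i\ge j}\xi_i\le j$. Therefore
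\[
\tr\bigl((X+Y)^{-1}Y\bigr)=\sum_i\frac{\xi_i}{1+\xi_i}\le2j .
\]

\textbf{Selection:} Tool (T3) gives weights $s_e$, at most $34j\le b$ of them nonzero. Put $w_e=s_e\eta x_e$. Its lower bound on triples $(f,0,0)$ reads
\[
L_B+L_w\succeq c_0(L_B+\eta L_x).
\]
Its upper bound on the coordinate vectors of $g$ and $h$ gives $w_e\le2C_0$ and $d_w\le C_0(1+d_x)$. Take $z=w/(2C_0)$.
\end{proof}

\subsection{Attaining the Exponent $3/2$}

\begin{theorem}\label{thm:gap}
For every $\cA$, the following can be computed in polynomial time.
\begin{enumerate}
\item For every $K$, an unweighted rewiring with algebraic connectivity
\[
\Omega\bigl(\min\{\OPT_\sigma,\OPT_\sigma^{3/2}\}\bigr).
\]
\item For $K\le m/4$, a weighted rewiring with normalized gap $\Omega(\OPT_2^{3/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Algebraic connectivity:} Deletions never increase $\sigma$. Maximize $\lambda_2(L_G+L_x)$ over weighted graphs $x$ supported on $\cA\setminus E$ with $|x|\le K$. This is the semidefinite program of \cite{gb}. Solving it to within a factor of two gives a value of at least $\OPT_\sigma/2$.

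Choose a rational $\theta$ between $\frac12\min\{1,\lambda_{K+2}(L_G)\}$ and $\min\{1,\lambda_{K+2}(L_G)\}$, with $\theta=1$ if $K+2>n$. Adding $K$ edges is an update of rank at most $K$, so $\theta\ge\frac12\min\{1,\OPT_\sigma\}$. Apply Lemma~\ref{lem:spec} with $B=G$, $k=K+1$ and $b=K$. Output $G\cup\supp z$. Its Laplacian dominates $L_G+L_z$, so its algebraic connectivity is $\Omega(\sqrt\theta\,\OPT_\sigma)$.

\textbf{Normalized gap:} Choose $a$, $\theta$ and $y$ as in Theorem~\ref{thm:cond}, now with $p=2$. Then $\theta\ge\OPT_2/64$ and $\gamma_2(y)\ge\theta/2$. Apply Lemma~\ref{lem:spec} to $B=y|_E$ and $x=y-B$, with threshold $\theta/2$, $k=4(a+1)$ and $b=a$. Take $B'$ from Lemma~\ref{lem:delete} and output $y'=B'+z$. It makes at most $K$ edits.

For every $f$ we have $\cE_2(y',f)\gtrsim\sqrt\theta\,\cE_2(y,f)$. Also $d_z\le1+d_x\le d_y$. Let $c$ minimize $N_2(d_y,f-c)$. Then
\begin{align*}
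N_2(d_{y'},f-c)&\le8N_2(d_y,f-c)+2\cE_2(y',f)\\
&\le\frac{16}\theta\cE_2(y,f)+2\cE_2(y',f)\lesssim\theta^{-3/2}\cE_2(y',f).
\end{align*}
Hence $\gamma_2(y')\gtrsim\theta^{3/2}$.
\end{proof}

\section{Inapproximability and Unweighted Algorithms}

\subsection{The Exponent Cannot Be Improved}

\begin{theorem}\label{thm:hard}
Assume $\mathsf P\ne\mathsf{NP}$, and let the objective be $\sigma$ or $\gamma_2$.
\begin{enumerate}
\item Let $g$ be nondecreasing, with $g(t)/t^{3/2}\to\infty$ as $t\to0$. No polynomial-time algorithm always attains the value $g(\OPT)$.
\item For every $\varepsilon>0$, no polynomial-time algorithm has approximation ratio $n^{1/2-\varepsilon}$.
\end{enumerate}
Both statements hold even if $K\le m/4$, the graph $G\cup\cA$ has bounded degree, and the output may be a weighted rewiring.
\end{theorem}

\begin{proof}
We reduce from Vertex Cover in graphs of maximum degree three, which is NP-complete \cite{gjs}. Let $Q$ be such a graph on $N$ vertices, let $q\le N$ be the target size, and let $\ell\ge2$ be an integer. Build $G$ from the following parts.
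\begin{itemize}
\item The \emph{core} is a bounded-degree expander on $4N\ell^2$ vertices.
\item For each $v\in V(Q)$, a \emph{hub} $h_v$ is joined to a core vertex $c_v$ by a path of length $\ell$.
\item For each $e\in E(Q)$, a \emph{block} is a bounded-degree expander on $\ell^2$ vertices. One of its vertices, $b_e$, is joined to a core vertex $c_e$ by a path of length $\ell$.
\end{itemize}
The vertices $c_v$ and $c_e$ are all distinct. The editable pairs are $h_vc_v$ for every $v$, and $b_eh_v$ for $v\in e$. Set $K=|E(Q)|+q$. The core contains more than half of the vertices, $n=\Theta(N\ell^2)$, and $K\le m/4$.

\emph{Forward direction:} Suppose $Q$ has a vertex cover $U$ of size at most $q$. Add $h_vc_v$ for each $v\in U$. For each $e$, add one pair $b_eh_v$ with $v\in U$. Let $f$ have mean zero on the core, and let $\cE$ be its quadratic energy in the new graph.

Expansion of the core gives $\sum_{u\in\mathrm{core}}f(u)^2\lesssim\cE$. Each $b_e$ now reaches the core in two steps, and each hub serves at most three blocks. So $\sum_ef(b_e)^2\lesssim\cE$. Expansion of a block implies that $(f(u)-f(b_e))^2$ is at most a constant times the energy of that block, for each of its vertices $u$. The blocks therefore contribute $O(\ell^2\cE)$ to $\|f\|_2^2$. By Cauchy--Schwarz along each path, starting from its core end, the paths also contribute $O(\ell^2\cE)$. Thus $\OPT_\sigma\gtrsim\ell^{-2}$. The degrees are bounded, so $\OPT_2\gtrsim\ell^{-2}$ as well.

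\emph{Reverse direction:} Suppose $Q$ has no such cover, and let $y$ be any weighted rewiring. Form an auxiliary graph whose nodes are the core, the hubs and the blocks, and whose edges are the edited pairs. Suppose the component of the core contained every block. Its hubs would then form a vertex cover. It would have at least $|E(Q)|+q+2$ nodes, and hence more than $K$ edges.

So some component avoids the core and contains $r\ge1$ blocks. It contains at most $2r$ hubs. Let $f$ equal $1$ on these blocks and hubs, decrease linearly to $0$ along their paths, and vanish elsewhere. No edited pair contributes to its energy, so $\cE_2(y,f)\le3r/\ell$. Moreover, $\|f\|_2^2\ge r\ell^2$, and $f$ vanishes on at least half of the vertices. Hence
\[
\gamma_2(y)\le\sigma(y)\le6\ell^{-3}.
\]

For part 1, a sufficiently large constant $\ell$ lets the assumed algorithm distinguish the two cases. For part 2, take $\ell=N^{\lceil1/\varepsilon\rceil}$. The ratio between the cases is $\Omega(\ell)$, which exceeds $n^{1/2-\varepsilon}$ for large $N$.
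\end{proof}

\subsection{Removing the Weights}

The weighted rewirings of Theorems~\ref{thm:cond} and~\ref{thm:gap} equal $1$ on $T$, so the next result applies to them.

\begin{theorem}\label{thm:unweight}
Given a weighted rewiring $y\ge T$, a randomized polynomial-time algorithm finds an unweighted rewiring $F$ such that, with high probability, $\gamma_p(F)\gtrsim\gamma_p(y)/\log n$. If $\cA$ has an orientation with out-degrees at most $\rho$, where $\rho\ge1$, then $F=\supp y$ satisfies $\gamma_p(F)\gtrsim\gamma_p(y)/\rho$.
\end{theorem}

\begin{proof}
The second statement follows from Lemma~\ref{lem:orient}, applied to $\cA\cap\supp y$.

For the first, let $r_e$ be $y_e$ times the effective resistance of $e$ in $y$. Include each pair in $F$ independently with probability $q_e=\min\{1,y_e+Cr_e\log n\}$, where $C$ is a large constant. Pairs of weight $0$ or $1$ do not change, so $F$ is a rewiring. By the matrix Chernoff bound, as used in resistance sampling \cite{ss,tropp}, the weights $y_e/q_e$ on $F$ give a Laplacian dominating $L_y/2$ with high probability. These weights are at most $1$. Hence $L_F\succeq L_y/2$, and in particular $\delta_F\ge\delta_y/2$.

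The numbers $r_e$ are the edge probabilities of a random spanning tree. They therefore sum to less than $|U|$ inside any nonempty vertex set $U$. Repeatedly remove a vertex whose remaining incident $r_e$ sum to at most $2$, and orient these pairs away from it. With high probability, the out-degrees of $F$ are $O(d_y+\log n)$. Since $d_y\ge1$, Lemma~\ref{lem:orient} completes the proof.
\end{proof}

\subsection{When Every Pair Is Editable}

In this case, an expander on the ends of the edited pairs can replace both weights and deletions.

\begin{lemma}[Wiring]\label{lem:wire}
The following can be constructed in polynomial time.
\begin{enumerate}
\item Given a nonzero integer vector $0\le t\le n-1$ on $V$ with sum $|t|$, a simple graph $H$ with $O(|t|)$ edges such that $\min_cN_p(t+d_H,f-c)\lesssim\cE_p(H,f)$ for every $f$.
\item Given a weighted graph $y$ that differs from $G$ on $k\le m/4$ pairs, a graph $H$ with $O(k)$ edges and $\gamma_p(G\cup H)\gtrsim\gamma_p(y)$.
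\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Part 1:} Choose a set $U$ of $D=\max\{\max_vt(v),\lceil\sqrt{|t|}\rceil\}\le n$ vertices. Put $b=\lceil|t|/D\rceil\le D$. Partition $U$ into groups of size in $[b,2b)$ and make each group a clique. Place a bounded-degree expander on the groups, and join adjacent groups completely. This graph $H_0$ has degrees $O(b)$ and $O(Db)=O(|t|)$ edges. Compare $f$ with its group averages by Jensen's inequality, and apply expansion to these averages. This gives a number $c$ with
\[
b\sum_{u\in U}|f(u)-c|^p\lesssim\cE_p(H_0,f).
\]

List $t(v)$ consecutive copies of each vertex $v$, and assign the list cyclically to $U$. Join $v$ to the vertices assigned to its copies, discarding loops and repeated edges. Together with $H_0$, these edges form $H$. The copies of $v$ go to distinct vertices, so each pair serves at most two copies. Each vertex of $U$ receives at most $b$ copies. Hence $N_p(t,f-c)\lesssim\cE_p(H,f)$. The claim follows because $d_H\le t+O(b)\mathbf 1_U$.

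\textbf{Part 2:} We may assume $k\ge1$ and $\gamma_p(y)>0$. Let $t_1(v)$ count the edited pairs at $v$. Choose $k$ unedited edges of $G$, and let $t_2$ be their degree vector. Then $t_2\le d_y$, $|t_1|=|t_2|=2k$ and $t_1+t_2\le n-1$. Apply part 1 to $t=t_1+t_2$, and put $G'=G\cup H$.

Fix $f$, write $\cE=\cE_p(G',f)$, and take $c$ from part 1. Then
\[
\cE_p(y,f)\lesssim\cE_p(G,f)+N_p(t_1,f-c)\lesssim\cE .
\]
So some $c'$ satisfies $N_p(d_y,f-c')\lesssim\cE/\gamma_p(y)$. Comparing the two centers on $t_2$ gives
\[
k|c-c'|^p\lesssim N_p(t_2,f-c)+N_p(t_2,f-c')\lesssim\cE/\gamma_p(y).
\]
Finally, $d_{G'}\le d_y+t_1+d_H$, and $t_1+d_H$ has sum $O(k)$. Hence $N_p(d_{G'},f-c')\lesssim\cE/\gamma_p(y)$.
\end{proof}

\begin{theorem}\label{thm:free}
Let $\cA=\binom V2$, and let $K$ be arbitrary. In polynomial time we can add at most $K$ unweighted edges to obtain conductance $\Omega(\OPT_1/\alpha)$. Likewise, we can add at most $K$ unweighted edges to obtain normalized gap $\Omega(\OPT_2^{3/2})$.
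\end{theorem}

\begin{proof}
If $K=0$ or $m<4$, output $G$. Otherwise let $a=\min\{K,\lfloor m/4\rfloor\}$.

\textbf{A good fractional solution:} There is a set $F$ of $O(a)$ new edges with $\gamma_p(G\cup F)\gtrsim\OPT_p$. For $K\le m/4$, apply Lemma~\ref{lem:wire}(2) to an optimal rewiring. For larger $K$, apply Lemma~\ref{lem:wire}(1) with $t=d_G$. Giving the edges of $F$ a small constant weight produces an $(a,0)$-feasible vector, and loses only a constant factor in $\gamma_p$.

Put $k=\max\{a,\min\{K+1,n\}\}$, so that $k=O(a)$. An optimal rewiring $G^*$ for $\gamma_2$ has $\sigma(G\cup G^*)\ge\OPT_2$. By interlacing, $L_G$ has at most $k$ eigenvalues below $\OPT_2$. Our feasible vector is therefore $(\theta,k)$-good for all $\theta$ up to a constant multiple of $\OPT_p$.

\textbf{Algorithm:} Run Lemma~\ref{lem:relax} with these $a$ and $k$, with $a'=0$, and with the largest power of two $\theta\le1$ for which it succeeds. Then $\theta\gtrsim\OPT_p$. Round the additions as in Theorem~\ref{thm:cond} or~\ref{thm:gap}, but with $b=\lfloor a/C\rfloor$ for a large constant $C$. Since $k/(b+1)=O(1)$, the guarantees change only by constants. Finally, apply Lemma~\ref{lem:wire}(2) to the result. If $C$ is large enough, the output adds at most $a\le K$ edges to $G$.
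\end{proof}

\section{Discussion}

The two objectives behave in opposite ways. The spectral gap is easy to evaluate, yet under restricted edits its optimum is hard to approximate within $n^{1/2-\varepsilon}$. For conductance, choosing the edits costs only a constant factor beyond evaluating one weighted graph. In particular, the threshold $\theta$ found in Theorem~\ref{thm:free} estimates $\OPT_1$ within $O(\alpha)$. The case $K=0$ shows that any such estimate also approximates conductance itself.

Long paths explain the difference. A path carries one unit of flow whatever its length, so a spanning tree absorbs the rounding errors for cuts. Its electrical resistance grows with its length. A gap of $\theta$ permits paths of length about $\theta^{-1/2}$, and relying on one of them in place of a new edge loses a factor $\sqrt\theta$. Theorem~\ref{thm:hard} forces this loss, and Lemma~\ref{lem:resistance} shows that no greater loss is necessary.

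The results have three limits. First, the lower bound uses restricted edits, and we do not claim that the exponent $3/2$ is optimal when every pair is editable. Second, for the normalized objectives with arbitrary $\cA$, we assume $K\le m/4$ and lose a logarithm to obtain an unweighted output. This loss disappears when $\cA$ has bounded degree, a class that includes the hard instances. Third, the exact budget relies on a connected input. For algebraic connectivity on a disconnected input with positive optimum, one can first connect the graph with at most $K$ editable pairs. The same guarantee then holds with $2K$ edges.

\section{Conclusion}

Budgeted rewiring admits polynomial-time algorithms with worst-case guarantees. For connected graphs with prescribed editable pairs, the best attainable spectral guarantee has order $\OPT^{3/2}$ as $\OPT\to0$, unless $\mathsf P=\mathsf{NP}$. Conductance can be optimized within $O(\sqrt{\log n})$, and any better approximation for the conductance of a fixed graph would improve this ratio directly.

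\end{document}
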